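# Bayesian Goodness-of-Fit Testing: A Short Proof of Consistency Using Midpoint Densities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of McVinish, Rousseau and Mengersen on the consistency of the Bayes factor for a parametric family against a nonparametric alternative. Under the null hypothesis it follows from one logarithmic moment bound. Under the alternative, a geometric series shows that the parametric marginal likelihood is eventually dominated by the likelihoods of finitely many fixed, incorrect densities. No tests, concentration inequalities or martingales are used.

Running headline: A Short Proof of Bayes Factor Consistency

Key words: Bayes factor, Bayesian nonparametrics, consistency, goodness of fit

## 1. Introduction

Suppose that $Y_1,Y_2,\ldots$ are independent observations with common density $p_*$, and that we want to know whether a parametric family $\mathcal F_0=\{p_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, describes them. Given a larger class of densities $\mathcal F_1$, the hypotheses to be compared are

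$$H_0:p_*\in\mathcal F_0\qquad\text{and}\qquad H_1:p_*\in\mathcal F_1\setminus\mathcal F_0 .$$

With priors $\pi_0$ on $\Theta$ and $\pi_1$ on $\mathcal F_1$, the evidence for $H_0$ is measured by the Bayes factor

$$B_n=\frac{\int_\Theta\prod_{i=1}^n p_\theta(Y_i)\,\pi_0(d\theta)}{\int_{\mathcal F_1}\prod_{i=1}^n p(Y_i)\,\pi_1(dp)} .$$

Dass & Lee (2004) studied the limit of $B_n$ for a point null hypothesis, and Ghosal *et al.* (2008) did so for a parametric one. McVinish *et al.* (2009, theorem 1) proved consistency under a weaker condition on the mass that $\pi_1$ places near $\mathcal F_0$. Under $H_0$ their proof combines the Markov inequality with a second moment bound of Shen & Wasserman (2001). Under $H_1$ it uses uniqueness in the Hausdorff moment problem, exponentially consistent tests and the theory of Schwartz (1965). The shortest substitute we know for the second half is the Hellinger affinity argument of Walker (2004), as presented by Choi & Ramamoorthi (2008). It replaces the tests by an induction on the sample size.

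The purpose of this paper is to prove the theorem of McVinish *et al.* without any of these results. The main step is to compare the likelihood near a null density $p_\tau$ with the likelihood of the midpoint $(p_*+p_\tau)/2$, instead of that of $p_*$. The mean of this likelihood ratio already decays geometrically. Section 2 contains the theorem and its complete proof, and section 3 shows that the same argument gives the exact exponential rate. Section 4 compares the proof with earlier ones and gives the sources of the ideas used.

We use the following notation. Densities are taken with respect to a $\sigma$-finite measure $\mu$ on an arbitrary sample space, and equality of densities means equality $\mu$-almost everywhere. As usual, $p(y)$ is jointly measurable in $(p,y)$, and $\pi_0$ is also regarded as a prior on densities. Probability statements and the expectation $E$ refer to the law $P_*^\infty$ of the observations. We let $\rho$ be either the $L_1$ or the Hellinger distance, and put

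$$K(p,q)=\int p\log(p/q)\,d\mu,\qquad V(p,q)=\int p\,\{\log(p/q)\}^2\,d\mu .$$

The density $p_*$ is in the Kullback-Leibler support of a prior $\pi$ if $\pi(p:K(p_*,p)<\kappa)>0$ for all $\kappa>0$. We write $\pi^S$ for $\pi$ conditioned on a set $S$, and

$$L_n(p)=\prod_{i=1}^n\frac{p(Y_i)}{p_*(Y_i)},\qquad L_n(\pi)=\int L_n(p)\,\pi(dp).$$

Thus $B_n=L_n(\pi_0)/L_n(\pi_1)$, and $EL_n(\pi)\le1$ for every prior $\pi$ by Fubini's theorem.

## 2. Consistency of Bayes factors

The Bayes factor is consistent if it tends in probability to infinity under $H_0$ and to zero under $H_1$. The four assumptions below are those of McVinish *et al.* (2009).

*Assumption A1:* For a sequence $\epsilon_n\to0$, the posterior probability $\pi_1(p:\rho(p,p_*)>\epsilon_n\mid Y^n)$ tends to zero in probability.

*Assumption A2:* For each $\theta\in\Theta$ there are $c,C>0$ such that, for all large $n$,
$$\pi_0\big(\theta':K(p_\theta,p_{\theta'})<c/n,\ V(p_\theta,p_{\theta'})<c/n\big)>Cn^{-d/2}.$$

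*Assumption A3:* The balls $A_n(\theta)=\{p:\rho(p,p_\theta)<C'\epsilon_n\}$ satisfy $\sup_\theta\pi_1(A_n(\theta))=o(n^{-d/2})$.

*Assumption A4:* The set $\Theta$ is compact, and $\theta\mapsto p_\theta$ is a continuous map into $L_1(\mu)$.

As in the original proof, the balls in *A3* are understood to be large enough for *A1* to apply to them, that is, $C'>1$. The original theorem assumes *A1*–*A4* throughout and takes the sample space to be $[0,1]$. It is contained in the following statement.

**Theorem 1.** *Let $Y_1,Y_2,\ldots$ be independent with density $p_*$.*

*(i) If $p_*\in\mathcal F_0$ and A1–A3 hold, then $B_n\to\infty$ in probability.*

*(ii) If $p_*\notin\mathcal F_0$, $p_*$ is in the Kullback-Leibler support of $\pi_1$ and A4 holds, then there is a constant $a>0$ such that $\limsup_n n^{-1}\log B_n\le-a$ almost surely.*

*Proof.* One lower bound serves for both parts. Let $0<\kappa<\infty$, and let $\pi$ be a prior giving positive mass to $S=\{p:K(p_*,p)<\kappa\}$. Put $\ell(y)=\int\log\{p(y)/p_*(y)\}\,\pi^S(dp)$. Since $\log^+x\le x$, the positive part of the integrand is $P_*\times\pi^S$-integrable, and Fubini's theorem gives $E\ell(Y_1)=-\int K(p_*,p)\,\pi^S(dp)\in[-\kappa,0]$. By Jensen's inequality, $\log L_n(\pi^S)\ge\sum_{i=1}^n\ell(Y_i)$. Taking expectations, we obtain

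$$E\log L_n(\pi^S)\ge-n\kappa . \tag{1}$$

Applying instead the strong law of large numbers, together with $L_n(\pi)\ge\pi(S)L_n(\pi^S)$, we obtain

$$\liminf_n n^{-1}\log L_n(\pi)\ge-\kappa\quad\text{almost surely.} \tag{2}$$

(i) Let $p_*=p_{\theta_*}$, $A_n=A_n(\theta_*)$ and $S_n=\{p:K(p_*,p)<c/n\}$. By *A1*, $\pi_1(A_n\mid Y^n)\to1$ in probability, and in particular $\pi_1(A_n)>0$ for large $n$. With $Z_n=L_n(\pi_1^{A_n})$ and $W_n=L_n(\pi_0^{S_n})$, Bayes' formula gives

$$\pi_1(A_n\mid Y^n)\,B_n^{-1}=\frac{\pi_1(A_n)Z_n}{L_n(\pi_0)}\le\frac{\pi_1(A_n)}{\pi_0(S_n)}\cdot\frac{Z_n}{W_n}. \tag{3}$$

The first factor on the right tends to zero by *A2* and *A3*. The second is bounded in probability, because Jensen's inequality, $E(W_n+Z_n)\le2$ and (1) give

$$E\log(1+Z_n/W_n)=E\log(W_n+Z_n)-E\log W_n\le\log2+c. \tag{4}$$

Hence $B_n^{-1}\to0$ in probability.

(ii) Fix $\tau\in\Theta$, let $m=(p_*+p_\tau)/2$ and define, with the convention $0/0=0$,

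$$\phi(\theta)=E\,\frac{p_\theta(Y_1)}{m(Y_1)}=\int p_\theta\,\frac{p_*}{m}\,d\mu .$$

As $p_*/m\le2$, the function $\phi$ is continuous by *A4*. As $p_*p_\tau=m^2-(p_*-p_\tau)^2/4$ and $p_\tau\ne p_*$, we have $\phi(\tau)<\int m\,d\mu=1$. So $\phi\le r$ on an open neighbourhood $U$ of $\tau$, for some $r<1$. By independence,

$$E\sum_{n=1}^\infty\frac{\int_UL_n(p_\theta)\,\pi_0(d\theta)}{L_n(m)}=\sum_{n=1}^\infty\int_U\phi(\theta)^n\,\pi_0(d\theta)\le\sum_{n=1}^\infty r^n<\infty . \tag{5}$$

The series on the left therefore converges almost surely, and its terms are eventually less than one.

Finitely many such neighbourhoods cover the compact set $\Theta$. If $m_1,\ldots,m_N$ are the corresponding midpoints, then almost surely

$$L_n(\pi_0)\le L_n(m_1)+\cdots+L_n(m_N)\quad\text{for all large }n. \tag{6}$$

Each $m_j$ is a density different from $p_*$, so $0<K(p_*,m_j)\le\log2$. By the strong law, $n^{-1}\log L_n(m_j)\to-K(p_*,m_j)$ almost surely. With $2a=\min_jK(p_*,m_j)$, it follows from (6) that $\limsup_n n^{-1}\log L_n(\pi_0)\le-2a$ almost surely. Combining this with (2), for $\pi=\pi_1$ and $\kappa=a$, completes the proof. $\square$

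*Remark 1.* The proof does not use the condition on $V$ in *A2*, and it uses *A2* and *A3* only at $\theta_*$.

*Remark 2.* By (4) and the Markov inequality, $Z_n/W_n$ exceeds $x>0$ with probability at most $(c+\log2)/\log(1+x)$. Thus (3) also gives the rate under $H_0$ that follows from the original proof, namely $B_n^{-1}=O_P\{n^{d/2}\pi_1(A_n)\}$.

## 3. Rate of convergence under the alternative

The weight $1/2$ in the midpoint was chosen for convenience. Moving the comparison density towards $p_\tau$ gives the best possible exponent. This refinement is not needed for theorem 1.

**Theorem 2.** *Let $K_*=\inf_{\theta\in\Theta}K(p_*,p_\theta)$, which may be infinite. Under the conditions of theorem 1(ii),*
$$\limsup_n n^{-1}\log B_n\le-K_*\quad\text{almost surely.}$$
*If also $\pi_0(\theta:K(p_*,p_\theta)<\kappa)>0$ for every $\kappa>K_*$, then $n^{-1}\log B_n\to-K_*$ almost surely.*

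The proof is in the Appendix. Limits of this form were obtained under other conditions by Walker *et al.* (2004) and Chatterjee *et al.* (2020).

## 4. Discussion

Under $H_0$ we keep the reduction to the ball $A_n$ in (3), which is due to McVinish *et al.* (2009). They go on to bound the numerator and the denominator separately, the latter through a second moment lemma, and then balance two thresholds. Inequality (4) replaces all three steps. It can be read as a case of the classical entropy (Donsker-Varadhan) inequality. The use of Jensen's inequality leading to (1) is standard (Ghosal *et al.*, 2000, lemma 8.1). It is also known that $V$ can be avoided in such lower bounds by means of a Pinsker-type inequality (see Ohn & Lin, 2024, lemma E.2), but (4) makes that inequality unnecessary too.

Under $H_1$ the difficulty is that $EL_n(\pi_0)$ typically equals one, so that this mean does not reveal the exponential decay. The method of Schwartz (1965) deals with this by restricting to the acceptance region of a test, whose errors must then be bounded exponentially. The method of Walker (2004, theorem 4) and Choi & Ramamoorthi (2008, lemma 3.6 and theorem 3.8) takes square roots. The square root of a mixture is not a mixture of products, so that method has to separate every mixture over a small ball from $p_*$ and then argue inductively through the predictive densities. Division by $L_n(m)$ keeps the expression linear in the prior, and the mean in (5) is computed exactly. The only separation needed is the strict inequality between the harmonic and arithmetic means of $p_*$ and $p_\tau$. Both earlier methods also call on Schwartz's lower bound (2) as a further lemma, whereas here it comes from the inequality already needed under $H_0$.

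Covering a compact parameter set and applying the strong law on each piece goes back to Wald (1949). He used pointwise envelopes of the densities, which *A4* does not provide, and (6) takes their place. Averaging a density with the true one to obtain a bounded likelihood ratio is a familiar device in maximum likelihood theory (Pfanzagl, 1988; Birgé & Massart, 1993; van de Geer, 1993). In the terminology of Grünwald *et al.* (2024), $p_*/m$ is an e-variable for $\{p_\theta:\theta\in U\}$. The contribution of this paper is the use of these devices, in (4)–(6), to obtain a short and complete proof of theorem 1.

## Appendix

*Proof of theorem 2.* In the proof of theorem 1(ii), replace $m$ by $m^{(t)}=tp_*+(1-t)p_\tau$, where $t\in(0,1)$ may depend on $\tau$. Since $p_*/m^{(t)}\le1/t$, the function $\phi$ is still continuous and $K(p_*,m^{(t)})$ is finite. The identity

$$p_*p_\tau=m^{(t)}m^{(1-t)}-t(1-t)(p_*-p_\tau)^2$$

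gives $\phi(\tau)<\int m^{(1-t)}\,d\mu=1$. Hence (5) and (6) hold for these densities.

On $\{p_*>0\}$ we have $\log(p_*/m^{(t)})\ge-\log(1+p_\tau/p_*)\ge-p_\tau/p_*$, and this lower bound is $P_*$-integrable. By Fatou's lemma,

$$\liminf_{t\downarrow0}K(p_*,m^{(t)})\ge K(p_*,p_\tau)\ge K_* .$$

Given $b<K_*$, we can therefore choose $t$ for each $\tau$ so that $K(p_*,m^{(t)})>b$. Then (6) and the strong law give $\limsup_n n^{-1}\log L_n(\pi_0)\le-b$ almost surely. Applying (2) to $\pi_1$, and letting $b\uparrow K_*$ and $\kappa\downarrow0$ along sequences, proves the first claim.

For the second claim we may assume $K_*<\infty$. Applying (2) to $\pi_0$ with $\kappa\downarrow K_*$ gives $\liminf_n n^{-1}\log L_n(\pi_0)\ge-K_*$ almost surely. Also $E\sum_n n^{-2}L_n(\pi_1)<\infty$, so $\limsup_n n^{-1}\log L_n(\pi_1)\le0$ almost surely. Together these give $\liminf_n n^{-1}\log B_n\ge-K_*$ almost surely. $\square$
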